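# One additional state makes the Euclidean metric sufficient for the restoration entropy of smooth ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restoration entropy of a system is the data-rate limit for its regular observation over a digital channel. It can be approximated by optimizing over Riemannian metrics on the state space. We ask whether a change of coordinates can take the place of the metric. For every $C^\infty$ ODE on a compact forward-invariant set which is the closure of its interior, we prove that it can once the single equation $\dot z=-z$ is appended: the Euclidean metric in suitable polynomial coordinates then gives the entropy up to an arbitrarily small error. In every dimension $n\ge3$, the additional state cannot in general be omitted, even for polynomial systems and even if an arbitrary conformal factor is admitted. The first result rests on an approximate Nash–Kuiper theorem with control of the orbital derivative. The second comes from a topological obstruction carried by tubes of periodic orbits.

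## 1. Introduction

When a sensor and an observer communicate over a digital channel, the state of a system can only be tracked if the capacity of the channel is large enough. If the estimation error is to stay proportional to its initial size, the threshold is the restoration entropy of Matveev and Pogromsky [MP1, MP2]. Riemannian metrics enter this theory twice. They yield upper bounds for the threshold, and their small balls are the cells with which coder and decoder cover the set of possible states. For both purposes, the metric should be as simple as possible.

To be specific, consider a system
$$\dot x=F(x),\qquad x(0)\in K,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is of class $C^\infty$ and $K$ is compact, forward-invariant and the closure of its interior. For a metric $P$, let $\zeta_1^P(x)\ge\dots\ge\zeta_n^P(x)$ be the solutions $\lambda$ of
$$\det\bigl[P(x)\mathrm DF(x)+\mathrm DF(x)^\top P(x)+\dot P(x)-\lambda P(x)\bigr]=0,\tag{1.2}$$
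where $\dot P$ is the orbital derivative. Kawan, Matveev and Pogromsky [KMP] proved that
$$h_{\rm res}(F,K)=\frac1{2\ln2}\inf_P\hat\Sigma(P),\qquad \hat\Sigma(P):=\max_{x\in K}\sum_{i=1}^n\max\{0,\zeta_i^P(x)\},\tag{1.3}$$
where $P$ ranges over the $C^1$ metrics on $K$. The subgradient algorithm of Kawan, Hafstein and Giesl [KHG] minimizes $\hat\Sigma$ over the metrics $\mathrm e^{r(x)}p$, with $r$ a polynomial and $p$ a constant matrix. This class was chosen partly because its balls are easy to describe. Its authors suggest that its success may be related to the low dimension of their examples.

The class depends on the coordinates in which the system is written. It also changes when a stable auxiliary state is added to the model. Neither operation affects the entropy. This leads to our question: *can one reach the restoration entropy with the Euclidean metric alone by rewriting the system, and how many auxiliary states does this take?*

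We show that one state always suffices. Append $\dot z=-z$ to (1.1). For every metric $P$, there are polynomial coordinates near $K\times[-1,1]$ in which the Jacobian plus its transpose has eigenvalues arbitrarily close to $\zeta_1^P(x),\dots,\zeta_n^P(x)$ and $-2$ (Theorem 4.1).

For $n\ge3$, this is optimal. Suppose that $K$ contains a tube filled with periodic orbits, whose period is constant on the boundary but not throughout the tube. Suppose also that no diffeomorphism of $\mathbb R^n$ turns this tube into a ring of coaxial circles. Then the estimates obtained from the metrics $\mathrm e^{r(x)}p$ have a positive lower bound, uniformly over all coordinates (Theorem 5.2). This happens for explicit polynomial systems of zero restoration entropy. For $n\le2$, in contrast, a conformal factor can replace the additional state. We do not decide whether both can be omitted when $n=2$.

Section 2 fixes the notation. Section 3 contains the approximation result for metrics, and Section 4 applies it to the entropy. The lower bound is proved in Section 5 and illustrated in Section 6. Section 7 lists open problems.

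### 1.1. Relations to other work

The algorithm of [KHG] was extended in [Lea], with the same class of metrics. Anikushin and Romanov [AR] optimize numerically over more general families, giving up convexity. They point out that the known successes of the conformal class occur when the extremal orbit is stationary.

In contraction analysis, a metric $P=\Theta^\top\Theta$ is regarded as a differential change of coordinates which need not be integrable [MS]. Yi and Manchester [YM] construct actual coordinates for contracting systems and for stable limit cycles. Theorem 4.1 makes no stability assumption. A related integrability problem, without dynamics, arises for companding quantizers [LZZ].

With a number of auxiliary states that grows with $n$, Theorem 4.1 would follow from Nash's smooth embedding theorem [N2], which Tao [T] used in a similar spirit to embed flows into potential wells. The theorem of Nash and Kuiper [N1, Ku] works in codimension one, but its embeddings are only $C^1$. Their smooth approximants come with no control of the term $\dot P$ in (1.2), and obtaining this control is our main task in Section 3. We use the corrugation of Conti, De Lellis and Székelyhidi [CDS]. We also borrow an idea of Cao, Hirsch and Inauen [CHI], see also [I]: part of the error of a corrugation is removed by a corrector, and the rest is left to later corrugations. In those papers, it serves to improve Hölder exponents.

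The principle that linked or knotted orbits give lower bounds which survive deformation goes back to Arnold [A] and to Freedman and He [FH], who studied energies of divergence-free fields. Our obstruction is of this kind, but its proof uses the stability of Liouville's theorem on conformal maps.

## 2. Preliminaries

### 2.1. Notation and definitions

Smooth means $C^\infty$, and all embeddings and diffeomorphisms are smooth. We write $\mathcal S_n$ and $\mathcal S_n^+$ for the symmetric and the positive definite $n\times n$ matrices, and $|\cdot|$ for the Euclidean norm and its operator norm. A $C^1$ metric on $K$ is the restriction of an $\mathcal S_n^+$-valued $C^1$ map defined near $K$. The metric induced by an immersion $u$ is
$$G_u:=\mathrm Du^\top\mathrm Du.$$
We put $\mathbb S^1=\mathbb R/2\pi\mathbb Z$ and let $\mathbb D$ be the closed unit ball of $\mathbb R^{n-1}$. We use Palais' theorem [P] that every embedding of a closed $n$-ball into $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$.

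### 2.2. Restoration entropy and changes of coordinates

Let $\phi^t$ be the flow of (1.1), and let $\alpha_i(t,x)$ be the singular values of $\mathrm D\phi^t(x)$. By [MP2],
$$h_{\rm res}(F,K)=\lim_{t\to\infty}\frac1t\max_{x\in K}\sum_{i=1}^n\max\{0,\log_2\alpha_i(t,x)\}.\tag{2.1}$$

A diffeomorphism $\psi$ of $\mathbb R^n$ transforms $F$ into the vector field $Y=\psi_*F$ with $Y\circ\psi=\mathrm D\psi\,F$. Differentiating this identity gives
$$\mathrm D\psi^\top\bigl[(\mathrm DY+\mathrm DY^\top)\circ\psi\bigr]\mathrm D\psi=G_\psi\mathrm DF+\mathrm DF^\top G_\psi+\dot G_\psi.\tag{2.2}$$
Hence the eigenvalues of $\mathrm DY+\mathrm DY^\top$ at $\psi(x)$ are the numbers $\zeta_i^{G_\psi}(x)$. The best Euclidean and conformal estimates over all coordinates are therefore
$$h_{\rm euc}(F,K):=\frac1{2\ln2}\inf_\psi\hat\Sigma(G_\psi),\qquad h_{\rm conf}(F,K):=\frac1{2\ln2}\inf_{\psi,r}\hat\Sigma(\mathrm e^rG_\psi),$$
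where $r$ ranges over the $C^1$ functions. A constant matrix $p$ is absorbed by replacing $\psi$ with $p^{1/2}\psi$. Thus $h_{\rm conf}$ is a lower bound for the estimates from the class of [KHG], for every degree and in all coordinates. By (1.3),
$$h_{\rm res}\le h_{\rm conf}\le h_{\rm euc}.$$

## 3. The central approximation property

Fix a closed ball $B\subset\mathbb R^n$ and a smooth vector field $X$ on $\mathbb R^n$. In this section, a dot denotes the derivative along $X$. For smooth $E:B\to\mathcal S_n$, put
$$\|E\|_X:=\max_B|E|+\max_B|\dot E|.$$
We call a smooth map $h:B\to\mathcal S_n$ *addable* if, for every embedding $u:B\to\mathbb R^{n+1}$ and every $\varepsilon>0$, there is an embedding $v:B\to\mathbb R^{n+1}$ with
$$\|G_v-G_u-h\|_X<\varepsilon.\tag{3.1}$$
Finite sums of addable maps are addable.

### 3.1. Terms of rank one

We first recall Nash's decomposition of positive definite matrices.

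**Lemma 3.1.** *For each $h_*\in\mathcal S_m^+$, there are nonzero vectors $\xi_i\in\mathbb R^m$ and smooth positive functions $a_i$, $1\le i\le m(m+1)/2$, such that $h=\sum_i a_i(h)^2\xi_i\xi_i^\top$ for all $h\in\mathcal S_m$ near $h_*$. The $\xi_i$ can be chosen outside any given hyperplane.*

*Proof.* Take a basis $(\eta_i\eta_i^\top)$ of $\mathcal S_m$. Its sum $Q$ is positive definite. With $\xi_i=h_*^{1/2}Q^{-1/2}\eta_i$, the matrices $\xi_i\xi_i^\top$ form a basis in which all coordinates of $h_*$ equal $1$. These coordinates stay positive under small perturbations of $h_*$ and of the $\xi_i$. ∎

A *flow box* is an open set $W$ on which $X$ has no zero and which admits a smooth submersion $y:W\to\mathbb R^{n-1}$ with $\dot y=0$. The next lemma is the main step of this section.

**Lemma 3.2.** *Let $\varphi$ be a smooth function without critical points on an open set $W\subset\mathbb R^n$, and let $a\in C^\infty(B)$ have its support in $W$. Then $h=a^2\nabla\varphi\nabla\varphi^\top$ is addable in each of the following cases:*

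*(i) $\dot\varphi\equiv0$ on $W$.*

*(ii) $W$ is a flow box and $\dot\varphi$ has no zero on $W$.*

*Proof. Step 1: the profile.* There is a smooth function $f(b)$, defined near $0$ and with $f(0)=0$, such that
$$\frac1{2\pi}\int_0^{2\pi}\cos(f(b)\sin s)\,\mathrm ds=(1+b^2)^{-1/2}.$$
Indeed, subtracting both sides from $1$ gives $f^2$ and $b^2$ times smooth positive functions, so we can take square roots and apply the inverse function theorem. Put
$$\Gamma(b,s)=\Gamma_1+\mathrm i\Gamma_2:=\int_0^s\Bigl(\sqrt{1+b^2}\,\mathrm e^{\mathrm if(b)\sin s'}-1\Bigr)\mathrm ds'.$$
This function is $2\pi$-periodic in $s$, vanishes for $b=0$, and satisfies
$$2\partial_s\Gamma_1+|\partial_s\Gamma|^2=b^2.\tag{3.2}$$
Fix $b_0>0$ such that $|\partial_s\Gamma|\le1/4$ for $|b|\le b_0$.

Let $u$ and $\varepsilon$ be given, and put $\lambda=(\nabla\varphi^\top G_u^{-1}\nabla\varphi)^{1/2}$. It suffices to prove (3.1) when $|a|\lambda\le b_0$. In the general case, we apply this $m$ times, with amplitude $a/\sqrt m$ and tolerance $\varepsilon/m$. If $\varepsilon$ is small, all intermediate metrics are at least $G_u/4$, so any $m$ with $2|a|\lambda\le b_0\sqrt m$ will do.

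*Step 2: the corrugation.* Let $\mathbf n$ be a smooth unit normal of $u$, and let $\mathbf t=\lambda^{-1}\mathrm Du\,G_u^{-1}\nabla\varphi$, which is a unit tangent vector. Define
$$w(x,s):=\lambda^{-1}\bigl[\Gamma_1(a\lambda,s)\mathbf t+\Gamma_2(a\lambda,s)\mathbf n\bigr],\qquad L(x,s):=\mathrm Du+\partial_sw\,\nabla\varphi^\top.$$
The map $w$ vanishes for $x\notin\operatorname{supp}a$ and extends smoothly by zero. Since $\mathrm Du^\top\partial_sw=\lambda^{-2}\partial_s\Gamma_1\nabla\varphi$, identity (3.2) gives $L^\top L=G_u+h$.

Let $q(x,s)$ be a smooth $\mathbb R^{n+1}$-valued map, to be chosen below, which is $2\pi$-periodic in $s$ and vanishes for $x\notin\operatorname{supp}a$. For large $N$, put
$$v(x):=u(x)+N^{-1}w(x,N\varphi(x))+N^{-2}q(x,N\varphi(x)).$$
With all terms evaluated at $s=N\varphi(x)$, we have
$$\mathrm Dv=L+N^{-1}(\mathrm D_xw+\partial_sq\,\nabla\varphi^\top)+N^{-2}\mathrm D_xq.$$
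Consequently,
$$G_v-G_u-h=N^{-1}E_1(x,N\varphi)+N^{-2}E_2(x,N\varphi,N^{-1}),\tag{3.3}$$
where $E_2$ is smooth and periodic in $s$, and
$$E_1=S+(L^\top\partial_sq)\nabla\varphi^\top+\nabla\varphi(L^\top\partial_sq)^\top,\qquad S:=L^\top\mathrm D_xw+\mathrm D_xw^\top L.$$
Differentiation along $X$ costs at most one factor $N$. So the last term of (3.3) is $O(N^{-1})$ in the norm $\|\cdot\|_X$.

We check that $v$ is an embedding for large $N$. Since $|\nabla\varphi\cdot\xi|\le\lambda|\mathrm Du\,\xi|$ and $|\partial_s\Gamma|\le1/4$, we have $|(\mathrm Dv-\mathrm Du)\xi|\le\frac13|\mathrm Du\,\xi|$ for all $\xi$. By uniform continuity of $\mathrm Du$, there is $\delta>0$, independent of $N$, with
$$|\mathrm Dv(x')\xi-\mathrm Du(x)\xi|\le\tfrac23|\mathrm Du(x)\xi|\qquad\text{for }|x-x'|\le\delta.$$
Thus $v$ is an immersion, and integration along segments shows that it separates points at distance at most $\delta$. It separates all other pairs because $v\to u$ uniformly.

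*Step 3: case (i).* Take $q=0$. Since $\dot\varphi=0$, differentiation along $X$ produces no factor $N$. Hence (3.3) is $O(N^{-1})$ in the norm $\|\cdot\|_X$.

*Step 4: the corrector in case (ii).* Put
$$k:=\frac{SX}{\dot\varphi}-\frac{X^\top SX}{2\dot\varphi^2}\nabla\varphi,\qquad S^\perp:=S-k\nabla\varphi^\top-\nabla\varphi\,k^\top.$$
Then $S^\perp X=0$. We choose $q$ so as to remove the oscillation of $k$. Observe that
$$M:=L^\top\mathrm Du\,G_u^{-1}=I+\partial_s\Gamma_1\,\Pi,\qquad \Pi:=\lambda^{-2}\nabla\varphi\nabla\varphi^\top G_u^{-1},$$
where $\Pi$ is a projection independent of $s$. Therefore $M^{-1}=I-\Pi+(1+\partial_s\Gamma_1)^{-1}\Pi$. Denote the mean over $s$ by $\langle\cdot\rangle$. Since $1+\partial_s\Gamma_1>0$, the matrix $\langle M^{-1}\rangle$ is invertible. Define
$$c(x):=\langle M^{-1}\rangle^{-1}\langle M^{-1}k\rangle,\qquad q:=\mathrm Du\,G_u^{-1}\int_0^sM^{-1}(c-k)\,\mathrm ds'.$$
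The integrand has mean zero, so $q$ is periodic. It vanishes for $x\notin\operatorname{supp}a$, and $L^\top\partial_sq=c-k$. It follows that
$$E_1=S^\perp+c\nabla\varphi^\top+\nabla\varphi\,c^\top.$$
The last two terms do not depend on $s$. Writing $E(x):=N^{-1}S^\perp(x,N\varphi(x))$, we obtain
$$\|G_v-G_u-h-E\|_X=O(N^{-1}).\tag{3.4}$$

*Step 5: the transversal error.* The derivative $\dot E$ need not be small, so we remove $E$ by means of case (i). If $n=1$, then $EX=0$ gives $E=0$. Otherwise, $EX=0$ implies $E=\mathrm Dy^\top\tilde E\,\mathrm Dy$ for a smooth map $\tilde E:B\to\mathcal S_{n-1}$ which is supported in $\operatorname{supp}a$ and uniformly $O(N^{-1})$.

Fix $\chi\in C_c^\infty(W)$ equal to $1$ on $\operatorname{supp}a$. Fix $\sigma>0$ so small that $h_0:=\sigma\chi^2\mathrm Dy^\top\mathrm Dy$ satisfies $\|h_0\|_X<\varepsilon/3$. Now choose $N$ so large that (3.4) is less than $\varepsilon/3$ and that Lemma 3.1, applied at $\sigma I$, gives $\sigma I-\tilde E=\sum_i b_i^2\xi_i\xi_i^\top$ with smooth functions $b_i$. Then
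$$h_0-E=\sum_i(\chi b_i)^2\,\nabla(\xi_i\cdot y)\nabla(\xi_i\cdot y)^\top$$
is addable by case (i). Choose an embedding $v'$ with $\|G_{v'}-G_v-(h_0-E)\|_X<\varepsilon/3$. The triangle inequality gives $\|G_{v'}-G_u-h\|_X<\varepsilon$. ∎

### 3.2. Arbitrary metrics

**Lemma 3.3.** *Let $h:B\to\mathcal S_n^+$ and $\chi:B\to\mathbb R$ be smooth. If $X\equiv0$, or if $X$ has no zero on $\operatorname{supp}\chi$, then $\chi^2h$ is addable.*

*Proof.* By Lemma 3.1, we can cover $\operatorname{supp}\chi$ by finitely many open sets $W_l$ such that $h=\sum_i a_{li}^2\xi_{li}\xi_{li}^\top$ on $W_l\cap B$. In the second case, we can arrange that $W_l$ is a flow box on which $\xi_{li}\cdot X\ne0$. Choose $\chi_l\in C_c^\infty(W_l)$ with $\sum_l\chi_l^2=1$ on $\operatorname{supp}\chi$. Lemma 3.2 now applies with the amplitudes $\chi\chi_la_{li}$ and the phases $\xi_{li}\cdot x$. ∎

It remains to deal with the zeros of $X$.

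**Proposition 3.4.** *For every smooth metric $P$ on $B$ and every $\varepsilon>0$, there is an embedding $u:B\to\mathbb R^{n+1}$ with $\|G_u-P\|_X<\varepsilon$.*

*Proof.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $C=2\max|\chi_0'|\max_B|\mathrm DX|$. Choose $\eta>0$ such that $P-3\eta I$ is positive definite and $3\eta(1+2C)<\varepsilon/3$.

Apply Lemma 3.3 for the zero vector field to add $P-3\eta I$ to the embedding $x\mapsto\sqrt\eta\,(x,0)$. We obtain an embedding $u_0$ for which $h:=P-G_{u_0}$ satisfies $\eta I\le h\le3\eta I$.

Let $\chi=\chi_0(|X|^2/\sigma^2)$. The functions $1-\chi^2$ and $\dot\chi$ vanish where $|X|>\sigma$, and $|\dot\chi|\le C$ for every $\sigma>0$. Hence
$$\|(1-\chi^2)h\|_X\le3\eta(1+2C)+\sigma\max_B|\mathrm Dh|<\tfrac23\varepsilon$$
for small $\sigma$. Since $X$ has no zero on $\operatorname{supp}\chi$, Lemma 3.3 gives an embedding $u$ with $\|G_u-G_{u_0}-\chi^2h\|_X<\varepsilon/3$. ∎

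## 4. Reduction to the Euclidean metric

Define the extended system by
$$\tilde F(x,z):=(F(x),-z),\qquad\tilde K:=K\times[-1,1].$$
Its linearized flow has the additional singular value $\mathrm e^{-t}$, which does not contribute to (2.1). So it has the same restoration entropy as (1.1).

**Theorem 4.1.** *Let $F$ and $K$ be as in (1.1), let $P$ be a $C^1$ metric on $K$, and let $\varepsilon>0$. There is a diffeomorphism $\Psi$ of $\mathbb R^{n+1}$, polynomial on a ball containing $\tilde K$, with the following property. For $Y=\Psi_*\tilde F$ and all $(x,z)\in\tilde K$, the eigenvalues of $\mathrm DY+\mathrm DY^\top$ at $\Psi(x,z)$, suitably ordered, differ by less than $\varepsilon$ from*
$$\zeta_1^P(x),\dots,\zeta_n^P(x),\ -2.$$
*In particular,*
$$h_{\rm euc}(\tilde F,\tilde K)=h_{\rm res}(F,K).$$

*Proof.* The solutions of (1.2) are the eigenvalues of $P^{-1/2}(P\mathrm DF+\mathrm DF^\top P+\dot P)P^{-1/2}$. They depend continuously on $(P,\dot P)$. We may therefore assume that $P$ is a smooth metric on $\mathbb R^n$.

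Let $B\subset\mathbb R^n$ and $\tilde B\subset\mathbb R^{n+1}$ be the closed balls of radius $R$ about the origin, where $\tilde K\subset\operatorname{int}\tilde B$. Proposition 3.4 with $X=F$ gives an embedding $u:B\to\mathbb R^{n+1}$ with $|\zeta_i^{G_u}-\zeta_i^P|<\varepsilon/3$ on $K$. Let $\mathbf n$ be a unit normal of $u$. For small $\eta>0$, the map
$$\Psi_\eta(x,z):=u(x)+\eta z\,\mathbf n(x)$$
embeds $B\times[-R,R]$. Since $\mathbf n^\top\mathrm Du=\mathbf n^\top\mathrm D\mathbf n=0$, its induced metric is
$$G_{\Psi_\eta}=\begin{pmatrix}(\mathrm Du+\eta z\mathrm D\mathbf n)^\top(\mathrm Du+\eta z\mathrm D\mathbf n)&0\\0&\eta^2\end{pmatrix}.$$
The matrix $\mathrm D\tilde F$ is block diagonal as well, so equation (1.2) for the extended system splits. The lower block gives the solution $-2$. The upper block converges to $G_u$ in $C^1$ as $\eta\to0$. For small $\eta$, it thus gives $n$ solutions within $\varepsilon/3$ of the $\zeta_i^{G_u}(x)$.

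Fix such an $\eta$ and approximate $\Psi_\eta$ in $C^2(\tilde B)$ by a polynomial map. A sufficiently close approximation is an embedding and changes the solutions by less than $\varepsilon/3$. Extend it to a diffeomorphism $\Psi$. The first assertion now follows from (2.2), and the second from (1.3). ∎

Since all eigenvalues are reproduced, the theorem also applies to the weighted sums of the $\zeta_i^P$ which occur in dimension estimates.

In low dimensions, classical results remove the need for the additional state.

**Proposition 4.2.** *If $n=1$, then $h_{\rm euc}(F,K)=h_{\rm res}(F,K)$. If $n=2$, then $h_{\rm conf}(F,K)=h_{\rm res}(F,K)$.*

*Proof.* As above, it suffices to take smooth metrics on $\mathbb R^n$ in (1.3). On a closed ball containing $K$, such a metric has the form $G_\psi$ for $n=1$, by arc length parametrization. For $n=2$, it has the form $\mathrm e^rG_\psi$, by the uniformization theorem. In both cases $\psi$ is an embedding of the ball, which we extend to a diffeomorphism. ∎

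## 5. Necessity of the additional state

From now on, $n\ge3$. A *tube* is an embedding $\iota:\mathbb S^1\times\mathbb D\to\mathbb R^n$. Its *circles* are the curves $\iota(\cdot,y)$, and its *core* is $\iota(\cdot,0)$. We call it *standard* if $\psi\circ\iota=\iota_0$ for some diffeomorphism $\psi$ of $\mathbb R^n$, where
$$\iota_0(\theta,y):=\bigl((2+y_1)\cos\theta,\,(2+y_1)\sin\theta,\,y_2,\dots,y_{n-1}\bigr).$$
By Lemma A.1, a tube in $\mathbb R^3$ is standard if and only if its core is unknotted and two of its circles have linking number zero. For $n\ge4$, it is standard if and only if the loop $\theta\mapsto\mathrm D\iota(\theta,0)$ is non-contractible in $\mathrm{GL}(n,\mathbb R)$.

### 5.1. Rigidity of twist maps

The *dilatation* of an invertible matrix is the ratio of its largest and smallest singular values. We use the following facts.

- **(F1)** [V, §§19–21, 37], [G]: Let $f_j$ be orientation-preserving bi-Lipschitz homeomorphisms of $\mathbb R^n$, each fixing $0$ and some unit vector. If the essential supremum of the dilatation of $\mathrm Df_j$ tends to $1$, then a subsequence converges locally uniformly to an element of $\mathrm{SO}(n)$. This combines the compactness of quasiconformal maps with Liouville's theorem.
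- **(F2)** [W]: Let $R_s$ be the rotation of $\mathbb R^n$ by the angle $s$ in a fixed plane. The map $\mathbb S^1\times S^{n-1}\to S^{n-1}$, $(s,v)\mapsto R_sv$, is not homotopic to $(s,v)\mapsto v$. Indeed, its Hopf construction is the nonzero element of $\pi_{n+1}(S^n)$.
- **(F3)** [R, §4D]: A knot in the interior of a tube in $\mathbb R^3$ which is homotopic there to the core is nontrivial if the core is nontrivial.

**Proposition 5.1.** *There is $\delta_n>0$ with the following property. Let $\iota$ be a tube, and let $\beta\in C^\infty(\mathbb D)$ vanish on $\partial\mathbb D$ and take the value $1$ somewhere. Define*
$$g^\tau(\iota(\theta,y)):=\iota(\theta+\tau\beta(y),y).$$
*If $\mathrm Dg^\tau$ has dilatation at most $1+\delta_n$ throughout the tube for all $\tau\in[0,4\pi]$, then $\iota$ is standard.*

*Proof.* Otherwise, there are non-standard tubes $\iota_j$ and functions $\beta_j$ for which the dilatation is at most $1+1/j$. Let $U_j$ be the interior of the $j$th tube, and regard $\beta_j$ as a function on $U_j$. Extend $g_j^\tau$ by the identity on $Z_j:=\mathbb R^n\setminus U_j$. Since $\beta_j$ vanishes on the boundary, this gives a flow of orientation-preserving bi-Lipschitz homeomorphisms of $\mathbb R^n$. We pass to subsequences without changing the notation.

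*Step 1: normalization.* Let $O_j\subset U_j$ be a circle on which $\beta_j=1$. It generates $\pi_1(U_j)\cong\mathbb Z$, so its convex hull is not contained in $U_j$. After a similarity transformation,
$$0\in Z_j\cap\operatorname{conv}O_j,\qquad\max_{x\in O_j}|x|=1.$$
Every point of $Z_j$ is joined to the boundary of the tube by a segment in $Z_j$, and this boundary is connected. Hence $Z_j$ is connected. It is unbounded, so it contains a unit vector.

By (F1), the restrictions of $g_j^\tau$ to $\{|x|\le3\}$ approach $\mathrm{SO}(n)$ in the uniform norm, uniformly in $\tau\in[0,4\pi]$. We may therefore assume that the sets $\{g_j^\tau:0\le\tau\le4\pi\}$ converge, in the associated Hausdorff metric, to a compact set $\mathcal C\subset\mathrm{SO}(n)$.

*Step 2: the limit consists of rotations in one plane.* Let $V$ be the subspace of vectors fixed by all elements of $\mathcal C$. A limit of points of $Z_j\cap\{|x|\le3\}$ belongs to $V$. So every compact subset of $\{|x|\le3\}\setminus V$ lies in $U_j$ for large $j$.

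Choose unit vectors $x_j\in O_j$ with $x_j\to x_*$. Then $O_j$ converges to $\mathcal Cx_*$, and thus $0\in\operatorname{conv}(\mathcal Cx_*)$. The orthogonal projection onto $V$ is constant on $\mathcal Cx_*$, so it vanishes there. Hence $\mathcal Cx_*$ lies in the unit sphere $S$ of $V^\perp$.

Let $A$ be the closed $\frac12$-neighborhood of $S$ in $\mathbb R^n$. For large $j$, we have $O_j\subset A\subset U_j$, so $O_j$ is non-contractible in $A$. Since $A$ is homotopy equivalent to $S$, this forces $\dim V^\perp=2$. All elements of $\mathcal C$ are therefore rotations $R_s$ in the plane $V^\perp$.

*Step 3: the angular speed.* Let $\vartheta_j(\tau)$ be the angle from $x_*$ to the projection of $g_j^\tau(x_*)$ onto $V^\perp$, chosen continuously with $\vartheta_j(0)=0$. Then
$$g_j^\tau=R_{\vartheta_j(\tau)}+o(1)$$
uniformly on $A$ and for $\tau\in[0,4\pi]$. Moreover, $\vartheta_j(2\pi)=2\pi k_j+o(1)$, where $k_j\in\mathbb Z\cong\pi_1(A)$ is the class of $O_j$. This class maps to a generator of $\pi_1(U_j)$, so $k_j=\pm1$. Orienting $V^\perp$ suitably, we may assume $k_j=1$.

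By the flow property, $\vartheta_j(\tau+\tau')-\vartheta_j(\tau)-\vartheta_j(\tau')$ is uniformly close to $2\pi\mathbb Z$ on the triangle $\tau,\tau'\ge0$, $\tau+\tau'\le4\pi$. It is continuous and vanishes at the origin, so it is $o(1)$. For $d_j(\tau):=\vartheta_j(\tau)-\tau$ and $\tau\in[0,2\pi]$, this gives
$$d_j(2\tau)=2d_j(\tau)+o(1),\qquad d_j(\tau+2\pi)=d_j(\tau)+o(1).$$
Therefore
$$2\max_{[0,2\pi]}|d_j|\le\max_{[0,4\pi]}|d_j|+o(1)\le\max_{[0,2\pi]}|d_j|+o(1).$$
We conclude that $g_j^\tau\to R_\tau$ uniformly on $A$ and for $\tau\in[0,4\pi]$.

*Step 4: the circle action.* Fix $\eta\in(0,\frac14)$. If $x\in A$ and $\beta_j(x)=1\pm\eta$, then $g_j^\tau(x)=x$ for $\tau=2\pi/(1\pm\eta)$. This is impossible for large $j$, since these two rotations $R_\tau$ have no fixed point in the compact set $A$. As $A$ is connected and $\beta_j=1$ on $O_j$, it follows that $\beta_j\to1$ uniformly on $A$.

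Define $\rho_j^s(\iota_j(\theta,y)):=\iota_j(\theta+s,y)$. Then
$$\rho_j^s(x)=g_j^{s/\beta_j(x)}(x)\longrightarrow R_sx\qquad\text{uniformly for }x\in A,\ s\in[0,2\pi].\tag{5.1}$$

*Step 5: the contradiction.* Let $n=3$ and let $j$ be large. By (5.1), the circles of $\iota_j$ through $x_*$ and $\frac54x_*$ are uniformly close to two concentric round circles. So their linking number is zero. The round circle $S$ generates $\pi_1(U_j)$, and thus the core is unknotted by (F3). Hence $\iota_j$ is standard, contrary to our assumption.

Let $n\ge4$ and write $x_*=\iota_j(\theta_j,y_j)$. Since $\iota_j$ is not standard, the loop
$$s\mapsto\mathrm D\rho_j^s(x_*)=\mathrm D\iota_j(\theta_j+s,y_j)\,\mathrm D\iota_j(\theta_j,y_j)^{-1}$$
is contractible. For $0<\ell\le\frac12$, consider the maps $\mathbb S^1\times S^{n-1}\to S^{n-1}$ given by
$$\Phi_\ell(s,v):=\frac{\rho_j^s(x_*+\ell v)-\rho_j^s(x_*)}{|\rho_j^s(x_*+\ell v)-\rho_j^s(x_*)|}.$$
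As $\ell\to0$, they converge uniformly to $\mathrm D\rho_j^s(x_*)v/|\mathrm D\rho_j^s(x_*)v|$. So they are homotopic to $(s,v)\mapsto v$. By (5.1), $\Phi_{1/2}$ is also homotopic to $(s,v)\mapsto R_sv$ for large $j$. This contradicts (F2). ∎

### 5.2. The lower bound

The quantity $\hat\Sigma(P)$ limits expansion but not contraction. On a tube of periodic orbits, however, it limits both, and this brings Proposition 5.1 into play.

**Theorem 5.2.** *For each $n\ge3$, there is $c_n>0$ such that the following holds. Suppose that $K$ contains a non-standard tube, in whose coordinates system (1.1) reads*
$$\dot\theta=\omega(y),\qquad\dot y=0,$$
*where $\omega$ is positive on $\mathbb D$ and has a constant value $\omega_0$ on $\partial\mathbb D$. Then*
$$h_{\rm conf}(F,K)\ge c_n\mu,\qquad\mu:=\min\Bigl\{\min_{\mathbb D}\omega,\ \max_{\mathbb D}|\omega-\omega_0|\Bigr\}.$$

*Proof.* We may assume $\mu>0$. Let $\iota$ be the tube, let $P=\mathrm e^rG_\psi$, and put $\Lambda=\hat\Sigma(P)/2$. Since $\zeta_1^P\le2\Lambda$ on $K$, the linearized flow expands $P$-lengths by at most $\mathrm e^{\Lambda t}$ for $t\ge0$.

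We work in the coordinates $(\theta,y)$. Fix $y$, put $T=2\pi/\omega(y)$, and write $|\cdot|_\theta$ for the $P$-norm at $(\theta,y)$ and for its operator norm. We have
$$\mathrm D\phi^t=I+tM,\qquad Mv:=\mathrm d\omega(v)\,\partial_\theta.$$
Here $M$ has rank at most one and $M^2=0$. Thus
$$|I+tM|_\theta=\tfrac12\Bigl(|t||M|_\theta+\sqrt{t^2|M|_\theta^2+4}\Bigr),$$
which is a nondecreasing function of $|t|$. The orbit closes at time $T$, so $|I+TM|_\theta\le\mathrm e^{\Lambda T}$. Using $I+kTM=(I+TM)^k$ with $k=\lceil|t|/T\rceil$, we get
$$|I+tM|_\theta\le\mathrm e^{\Lambda(|t|+T)}\qquad\text{for all }t\in\mathbb R.\tag{5.2}$$
For $0\le t\le T$, the identity $v=(I+tM)(I-tM)v$ gives
$$|v|_{\theta+t\omega(y)}\le\mathrm e^{\Lambda T}|(I-tM)v|_\theta\le\mathrm e^{2\Lambda T}|v|_\theta.\tag{5.3}$$
So the norms at any two points of the circle differ by a factor of at most $\mathrm e^{2\Lambda T}$.

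Let $\Delta$ be a value of $\omega-\omega_0$ of maximal modulus, and put $\beta=(\omega-\omega_0)/\Delta$. The associated map $g^\tau$ has the derivative $I+(\tau/\Delta)M$. By (5.2) and (5.3), for $\tau\in[0,4\pi]$ this derivative and its inverse expand $P$-lengths by at most
$$\exp\bigl(\Lambda(3T+4\pi/|\Delta|)\bigr)\le\exp(10\pi\Lambda/\mu).$$
The factor $\mathrm e^r$ does not affect ratios of singular values. Hence the derivative of $\psi\circ g^\tau\circ\psi^{-1}$ has Euclidean dilatation at most $\exp(20\pi\Lambda/\mu)$. The tube $\psi\circ\iota$ is not standard, so this number exceeds $1+\delta_n$ by Proposition 5.1. It follows that
$$\frac{\hat\Sigma(P)}{2\ln2}=\frac\Lambda{\ln2}>\frac{\log_2(1+\delta_n)}{20\pi}\,\mu.\qquad∎$$

## 6. Examples

In the following examples, $K$ is a closed ball. By Palais' theorem, the lower bounds then hold for all coordinates given by embeddings of $K$ into $\mathbb R^n$.

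### 6.1. A single vortex tube

Let $\iota$ be any tube in $K$. Let $\omega\in C^\infty(\mathbb D)$ be radial, positive at $0$, and zero near $\partial\mathbb D$. Define $F$ by $\dot\theta=\omega(y)$, $\dot y=0$ in the tube and by $F=0$ outside. The derivative $\mathrm D\phi^t$ grows at most linearly, uniformly on $K$. So $h_{\rm res}(F,K)=0$ by (2.1).

Suppose that $\iota$ is not standard. Let $c$ be the smallest radius at which $\omega=\omega(0)/2$. The tube $\iota(\theta,cy)$ is isotopic to $\iota$ and hence not standard. Theorem 5.2 gives $h_{\rm conf}(F,K)>0$.

Suppose that $\iota$ is standard. Cylindrical coordinates identify the complement of $\{x_1=x_2=0\}$ with $\mathbb S^1\times\mathbb H$, where $\mathbb H=\{(\varrho,x_3,\dots,x_n):\varrho>0\}$. Equip this half-space with its hyperbolic metric and let $o=(2,0,\dots,0)$. For $\ell>0$, the tube $(\theta,y)\mapsto(\theta,\exp_o(\ell y))$ is isotopic to $\iota_0$. It therefore equals $\psi\circ\iota$ for a diffeomorphism $\psi$.

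In these coordinates, $Y=\psi_*F=\omega_\ell\,\partial_\theta$ with $\omega_\ell(\exp_o(\ell y))=\omega(y)$. The only possibly nonzero eigenvalues of $\mathrm DY+\mathrm DY^\top$ are $\pm\varrho|\nabla\omega_\ell|$, and $\varrho|\nabla\omega_\ell|$ is the hyperbolic norm of $\mathrm d\omega_\ell$. This norm is $O(1/\ell)$, because $\exp_o$ does not decrease lengths. Hence $h_{\rm euc}(F,K)=0$.

**Conclusion:** For these systems, each of the equalities $h_{\rm euc}=h_{\rm res}$ and $h_{\rm conf}=h_{\rm res}$ holds if and only if the tube is standard.

### 6.2. A polynomial system in dimension three

On $K=\{|x|\le2\}$, consider
$$\dot x=(4-|x|^2)^2H(x),\qquad H(x):=\begin{pmatrix}x_1x_3-x_2\\x_2x_3+x_1\\\frac12(1+x_3^2-x_1^2-x_2^2)\end{pmatrix}.$$
The inverse stereographic projection
$$z_1=\frac{2(x_1+\mathrm ix_2)}{1+|x|^2},\qquad z_2=\frac{2x_3+\mathrm i(|x|^2-1)}{1+|x|^2}$$
transforms $H$ into the Hopf field $\dot z_k=\mathrm iz_k$ on $S^3$, and $K$ into $\{\operatorname{Im}z_2\le3/5\}$. The Hopf circles with $|z_2|<3/5$ are periodic orbits of our system. Their period $T$ depends only on $|z_2|$ and tends to infinity as $|z_2|\to3/5$. Every other orbit in $K$ converges to an equilibrium on $\partial K$, where $\mathrm DF=0$.

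For $c<3/5$ and $y\in\mathbb D\subset\mathbb C$, let $x(y)$ be the point with $z_2=cy$ and $z_1>0$. Then $\iota(\theta,y)=\phi^{\theta T/2\pi}(x(y))$ is a tube in which $\dot\theta=2\pi/T$ and $\dot y=0$. Any two Hopf circles have linking number $\pm1$, so it is not standard. For $c$ close to $3/5$, the frequency is not constant, and Theorem 5.2 gives a positive lower bound.

The growth rate in (2.1) is that of a continuous subadditive cocycle, so it is attained at a recurrent point [Mo, Cor. A.8]. Each recurrent point lies in one of these tubes or on $\partial K$, and there $\mathrm D\phi^t$ grows at most linearly.

**Conclusion:** This system of degree six satisfies $0=h_{\rm res}<h_{\rm conf}$.

### 6.3. Two oscillators in dimension $n\ge4$

Write $x=(z_1,z_2,w)\in\mathbb C^2\times\mathbb R^{n-4}$. On $K=\{|x|\le2\}$, consider
$$\dot z_1=\mathrm i\omega z_1,\qquad\dot z_2=\mathrm i\omega z_2,\qquad\dot w=0,\qquad\omega:=1-(|z_1|^2-1)^2-|z_2|^2-|w|^2.$$
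Since $\omega$ is a first integral, $\mathrm D\phi^t$ grows at most linearly, uniformly on $K$. In the tube
$$\iota(\theta,y)=\Bigl(\mathrm e^{\mathrm i\theta}\sqrt{1+y_1/2},\ \tfrac12\mathrm e^{\mathrm i\theta}(y_2+\mathrm iy_3),\ \tfrac12(y_4,\dots,y_{n-1})\Bigr),$$
we have $\dot\theta=1-|y|^2/4$ and $\dot y=0$. The loop $\mathrm D\iota(\theta,0)=\operatorname{diag}(\mathrm e^{\mathrm i\theta},\mathrm e^{\mathrm i\theta},I)\,\mathrm D\iota(0,0)$ consists of two full rotations. It is contractible because $\pi_1(\mathrm{SO}(n))=\mathbb Z/2$. So the tube is not standard, and Theorem 5.2 applies.

**Conclusion:** This system of degree five satisfies $h_{\rm res}=0$ and $h_{\rm conf}\ge c_n/4$. Multiplying the vector field by a constant makes the gap arbitrarily large. After one state is added, the gap disappears by Theorem 4.1.

## 7. Conclusions and future work

For smooth ODEs, the Euclidean metric in suitable coordinates approximates the restoration entropy after one stable state has been added. The number of such states needed to make the conformal class sufficient for all smooth systems in dimension $n$, with free choice of coordinates, is zero for $n\le2$ and exactly one for $n\ge3$. Several questions remain.

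- We do not know whether $h_{\rm euc}=h_{\rm res}$ for all planar systems.
- Our obstruction requires an open set of periodic orbits. We have not shown that a gap between $h_{\rm res}$ and $h_{\rm euc}$ can persist under all small perturbations of the vector field.
- The constant $c_n$ comes from a compactness argument and is not explicit.
- Theorem 4.1 gives no bound on the degree or the distortion of $\Psi$. Such bounds would be needed for the practical design of an observer, as the distortion affects its transient error.

## Appendix A. A lemma on tubes

By the isotopy extension theorem [H, Ch. 8], isotopic tubes differ by a diffeomorphism of $\mathbb R^n$. The following criterion is a standard consequence of the uniqueness of tubular neighborhoods.

**Lemma A.1.** *A tube in $\mathbb R^3$ is standard if and only if its core is unknotted and two distinct circles have linking number zero. A tube in $\mathbb R^n$, $n\ge4$, is standard if and only if $\theta\mapsto\mathrm D\iota(\theta,0)$ is non-contractible in $\mathrm{GL}(n,\mathbb R)$.*

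*Proof.* The tube $\iota_0$ has the stated properties, and they are preserved by every diffeomorphism $\psi$ of $\mathbb R^n$. For $n\ge4$, this holds because the loop $\mathrm D\psi(\iota(\theta,0))$ is contractible.

Conversely, let $\iota$ have these properties. Embedded circles in $\mathbb R^n$ are unknotted for $n\ge4$. So in both cases we may assume that $\iota$ and $\iota_0$ have the same parametrized core. After a reflection in the last coordinate, they also have the same orientation. By the uniqueness of closed tubular neighborhoods [H, Ch. 4], $\iota$ is isotopic to $(\theta,y)\mapsto\iota_0(\theta,Q(\theta)y)$ for a loop $Q$ in $\mathrm{SO}(n-1)$.

For $n=3$, the linking number of two circles equals the degree of $Q$ up to sign. For $n\ge4$, the derivative along the core is $\mathrm D\iota_0(\theta,0)\operatorname{diag}(1,Q(\theta))$, and $\pi_1(\mathrm{SO}(n-1))\to\pi_1(\mathrm{SO}(n))=\mathbb Z/2$ is an isomorphism. In both cases, the hypothesis implies that $Q$ is contractible. Hence $\iota$ is isotopic to $\iota_0$. ∎
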